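# Learning Pairwise Graphical Models with Unknown Kernels from a Single Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pairwise graphical models whose $p$ variables are unit vectors in $\mathbb R^{m+1}$ and whose edges carry unknown smooth rotation-invariant potentials, such as heat or polynomial kernels. We show that the dimension $m$ and the sample size $n$ are interchangeable. For monotone potentials of bounded total strength per node, a linear program recovers the graph once $nm\gtrsim\alpha^{-2}\ln p$, where $\alpha$ is the weakest edge strength. This is minimax optimal for all $m\ge2$, and it requires no incoherence, eigenvalue or high-temperature condition. In particular, one observation suffices when $m\gtrsim\alpha^{-2}\ln p$, and then a standard Gaussian estimator succeeds. We also analyze the log-determinant relaxation of Yuan, Li and Zhang. We give a log-determinant formula for the log-partition function, accurate uniformly in $p$. For the linear kernel, we prove that the worst-case squared bias of the relaxation has exact order $p/m$.

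## 1 Introduction

Undirected graphical models (UGMs) describe the conditional independences among variables $X_1,\dots,X_p$ by a graph $G=(V,E)$. In Gaussian graphical models (GGMs) and Ising models, neighbors interact through their product. Yuan, Li and Zhang (2013) replaced the product by a kernel $\phi$. Their semiparametric exponential family graphical models (Semi-EFGMs) have the form

$$\mathbb P(X)\propto\exp\Big\{\sum_{s\in V}f(X_s)+\sum_{(s,t)\in E}\theta_{st}\,\phi(X_s,X_t)\Big\}.$$

A kernel allows each variable to be a feature vector, and their simulations include unit vectors coupled by a polynomial kernel. Their thesis is that this flexibility is nearly free, both statistically and computationally.

### 1.1 Motivation

That thesis leaves three questions open.

First, their guarantees assume a known kernel and a restricted eigenvalue condition. They propose learning the kernel as future work.

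Second, their experiments use different estimators from those they analyze. The feature vectors are treated as Gaussian, and a log-determinant program is applied to the averaged kernel matrix. No guarantee is given for this relaxation.

Third, the relaxation counts one observation of $m$-dimensional features as $m$ Gaussian samples. If that count is right, a single observation should reveal the graph. This is far from clear, because a nonlinear kernel makes the coordinates dependent and can create several coexisting phases. For Ising models it is impossible, since one observation has only $p$ bits.

### 1.2 Our Contribution

We answer these questions for rotation-invariant kernels. The kernels are unknown and may differ between edges. Below, $L$ bounds the total interaction strength at a node and can be arbitrarily large.

- **One observation behaves like a Gaussian sample.** Each observation has its own precision matrix, which is supported on $G$ and approximately inverts its Gram matrix. A Gaussian estimator recovers $G$ from one observation when $m\ge CL^3\alpha^{-2}\ln p$ (Theorem 1 and Corollary 1).
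- **Only the product $nm$ matters.** For every $m\ge2$ and $n\ge1$, a linear program recovers $G$ when $nm\ge CL^5\alpha^{-2}\ln p$. No method succeeds when $nm\le\frac14\alpha^{-2}\ln p$, even if the kernel is known and linear (Theorems 2 and 3).
- **The relaxation is harmed by averaging.** The log-partition function is given to leading order by a log-determinant program (Theorem 4). For the linear kernel, the inverse of the averaged kernel matrix has squared Frobenius bias $O(L^3p/m)$, and the order $p/m$ is attained (Theorem 5). Entrywise accuracy from that inverse therefore needs $m\gg p$ in the worst case, even with infinitely many samples. One observation needs only $m\gg\ln p$.

### 1.3 Related Work

Yuan et al. (2016) and Sun, Kolar and Xu (2015) learn unknown potentials under restricted convexity or incoherence conditions. Tansey et al. (2015) treat vector-valued nodes with general bilinear interactions. They assume incoherence, and their sample size grows polynomially with the node dimension. Klivans and Meka (2017) and Shah, Shah and Wornell (2021) avoid such conditions for discrete and scalar variables. Their bounds are exponential in the interaction strength, which in our model can be of order $mL$. Smedira et al. (2026) obtain bounds polynomial in the model dimension for polynomial potentials.

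From one observation, Dagan et al. (2021) estimate Ising interactions in families of small metric entropy, and Zhou (2014) estimates graphs for Gaussian matrices. Van Assel et al. (2022) show that one observation of a nonlinear kernel model underlies t-SNE and UMAP. To our knowledge, ours is the first guarantee of exact graph recovery from one observation for such models.

Log-determinant relaxations appear in Wainwright and Jordan (2006), and Gaussian approximations in feature space in Bach and Jordan (2002). Loh and Wainwright (2013) study inverse covariance matrices of discrete models. For the linear kernel, the leading term of Theorem 4 is the classical spherical limit (Stanley, 1968; Kac and Thompson, 1971; Khorunzhy et al., 1992). Tang, Khoo and Ying (2025) derive its semidefinite form for fixed $p$. We add nonlinear kernels, an explicit error bound for all graphs, and the sharp bias of the inverse matrix.

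We borrow several ideas. Integration by parts removes the partition function, as in score matching (Hyvärinen, 2005). Proposition 1 is a spherical version of the sub-Gaussian bound for score functions (see Altschuler and Chewi, 2024), proved in the manner of Chatterjee (2007). Theorem 1 adapts the analysis of CLIME (Cai, Liu and Luo, 2011). Lemma 4(a) uses Gaussian rounding (Briët, Oliveira Filho and Vallentin, 2010). The example in Lemma 6 is a mean-field version of "order by disorder" (Henley, 1989).

### 1.4 Notation and Outline

**Notation.**

- $C,c$: positive absolute constants, which may change between occurrences.
- $|\cdot|$, $\|\cdot\|_F$, $\circ$: the Euclidean norm, Frobenius norm and entrywise product.
- $\|\psi\|_*=\|\psi\|_\infty+\mathrm{Lip}(\psi)$, for a function $\psi$ on $[-1,1]$.
- $X_{\setminus s}$: all variables other than $X_s$.
- $\mathbb E_n$: the average over independent observations $X^{(1)},\dots,X^{(n)}$.

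**Outline.** The model is defined in §2 and the estimators in §3. We analyze the estimators in §4 and the relaxation in §5, and conclude in §6. All lemmas are proved in Appendix A.

## 2 Pairwise UGMs with Rotation-Invariant Sufficient Statistics

Fix $m\ge2$ and put $M=m+1$. Let $X$ be a $p\times M$ matrix whose rows $X_s$ are unit vectors, and let $Q=XX^\top$. With respect to the product $\sigma$ of uniform distributions on the sphere, $X$ has density

$$\mathbb P(X)=\exp\{mH(Q)-A(g)\},\qquad H(Q)=\sum_{s<t}g_{st}(Q_{st}),\tag{2.1}$$

where $g_{st}=g_{ts}\in C^2[-1,1]$ and $A(g)$ is the log-partition function. The edges are the pairs for which $g_{st}$ is not constant.

Semi-EFGMs correspond to $g_{st}=\theta_{st}\phi$. Since $|X_s-X_t|^2=2-2Q_{st}$, both radial and dot-product kernels are included. The factor $m$ is a normalization: with it, an isolated edge of small slope $\alpha$ produces a correlation of order $\alpha$ in every dimension.

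**Assumption 1 (Width).** For a known $L\ge1$ and every $s$, we have $1+\sum_{t\ne s}\|g'_{st}\|_*\le L$.

This assumption is in force throughout. The next one is used only for exact recovery.

**Assumption 2 (Edge strength).** For each edge, $g_{st}$ is monotone, and $|g_{st}'(q)|\ge\alpha$ whenever $1-q^2\ge e^{-11}/L$. Here $0<\alpha\le L$.

Edges may be attractive or repulsive. Nonzero multiples of heat kernels, and of polynomial kernels $(b+q)^k$ with $b\ge1$, satisfy both assumptions for suitable $L$ and $\alpha$.

**Remark 1 (Vectors of arbitrary length).** Consider a pairwise model on $(\mathbb R^M)^p$ with rotation-invariant node and edge potentials. Given the lengths of the vectors, their directions follow (2.1), and the node potentials drop out. Our results for $n=1$ therefore apply whenever the conditional potentials satisfy the assumptions.

Define the symmetric random matrix $\Theta=\Theta(X)$ by

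$$\Theta_{st}=-g'_{st}(Q_{st})\quad(s\ne t),\qquad \Theta_{ss}=1+\sum_{t\ne s}g'_{st}(Q_{st})Q_{st}.$$

Its off-diagonal entries vanish outside $E$. Put $W=\Theta Q-I$ and $R=\Theta X$. The rows of $R$ are $R_s=X_s-\nabla_sH$, where $\nabla_s$ is the gradient on the $s$-th sphere. Hence $W_{ss}=0$, and $W_{st}=\langle X_t,R_s\rangle$ for $t\ne s$.

**Proposition 1.** *Let $y$ be a unit vector determined by $X_{\setminus s}$. Let $\partial_y$ differentiate in $X_s$ along the field $v=y-\langle y,X_s\rangle X_s$. For every $C^1$ function $f$ and every real $\eta$,*

$$\mathbb E[\langle y,R_s\rangle f\mid X_{\setminus s}]=\tfrac1m\,\mathbb E[\partial_yf\mid X_{\setminus s}],\tag{2.2}$$

$$\mathbb E[e^{\eta\langle y,R_s\rangle}\mid X_{\setminus s}]\le e^{L\eta^2/(2m)}.\tag{2.3}$$

*Proof.* Put $a=\langle y,X_s\rangle$ and

$$\xi=\langle y,R_s\rangle=a-\partial_yH=a-\sum_{u\ne s}g'_{su}(Q_{su})\langle v,X_u\rangle.$$

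The spherical divergence of $v$ is $-ma$. Integrating the divergence of $fe^{mH}v$ over the sphere gives (2.2).

Next, $\partial_ya=|v|^2\le1$, and $\partial_yv=-|v|^2X_s-av$ has norm $|v|\le1$. Thus

$$|\partial_y\xi|\le1+\sum_{u\neq s}\big(\|g''_{su}\|_\infty+\|g'_{su}\|_\infty\big)\le L.$$

Taking $f=e^{\eta\xi}$ in (2.2) shows that the logarithm of the left side of (2.3) has derivative at most $L|\eta|/m$ in absolute value. Integrating in $\eta$ proves (2.3). ∎

Consequently $\Theta Q=I$ up to entrywise errors of order $\sqrt{L\ln p/m}$. This holds even though $Q$ has rank at most $m+1$ and $\Theta$ need not concentrate.

## 3 Parameter Estimation

Fix a confidence parameter $\delta\in(0,1)$. Neither estimator below uses the kernels or evaluates a partition function.

### 3.1 Observation-wise Gaussian Estimation

The first estimator fits one precision matrix to each observation. For each node $s$, it solves the convex program

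$$\min_{b^{(1)},\dots,b^{(n)}\in\mathbb R^p}\ \sum_u\max_i|b_u^{(i)}|\quad\text{subject to}\quad \mathbb E_n\big[(Qb-e_s)_t^2\big]\le\varepsilon_1^2\ \text{ for all }t,\tag{3.1}$$

where $e_s$ is the $s$-th coordinate vector and

$$\varepsilon_1^2=\frac Lm\Big(2+\frac{4\ln(p^2/\delta)}n\Big).$$

It outputs $\hat\Theta^{(i)}_{st}=b_t^{(i)}$. For $n=1$, this is the CLIME estimator for GGMs with $Q$ as the sample covariance.

### 3.2 Node-wise Kernel Estimation

The tolerance $\varepsilon_1$ does not vanish as $n$ grows. The second estimator removes this limitation by fitting slope functions shared by all observations.

Write $Q_{uw|s}=Q_{uw}-Q_{su}Q_{sw}$. This is the inner product of the components of $X_u$ and $X_w$ orthogonal to $X_s$, so it lies in $[-1,1]$. For candidate slopes $h=(h_u)_{u\ne s}$ and distinct $s,t,w$, define

$$W_{st}(h)=Q_{st}-\sum_{u\ne s}h_u(Q_{su})\,Q_{ut|s},$$

$$Z_{stw}(h)=Q_{tt|s}W_{sw}(h)-Q_{tw|s}W_{st}(h)-\tfrac1mQ_{sw|t}.$$

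At the true slopes $h_u=g'_{su}$, the first quantity equals $W_{st}$, and we denote the second by $Z_{stw}$.

Let $\varepsilon_2=C_0\sqrt{L\ln(p/\delta)/(nm)}$, with $C_0$ the absolute constant of Lemma 2. For each $s$, find any $h$ satisfying

$$\sum_u\|h_u\|_*\le L,\qquad|\mathbb E_nW_{st}(h)|\le\varepsilon_2,\qquad\big|\mathbb E_n[\mathbf 1\{Q_{tw}\ge\tau\}Z_{stw}(h)]\big|\le\varepsilon_2\tag{3.2}$$

for all distinct $t,w\ne s$ and all $\tau\in[-1,1]$. Output

$$\hat T_{st}=\mathbb E_n[(1-Q_{st}^2)h_t(Q_{st})],\qquad \hat E=\{\{s,t\}:|\hat T_{st}|>20L\varepsilon_2\}.$$

Only the values $h_u(Q_{su}^{(i)})$ matter, because linear interpolation with constant extension does not increase $\|h_u\|_*$. Only $n$ thresholds matter for each $(t,w)$. Hence (3.2) is a linear program with $O(np)$ variables and $O(np^2)$ constraints.

## 4 Statistical Analysis

Both analyses use the fact that two variables are rarely close to parallel.

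**Lemma 1.** *With probability at least $1-p^2e^{-nm/2}$, every pair $s\ne t$ satisfies $1-Q_{st}^2\ge e^{-11}/L$ in more than half of the observations.*

### 4.1 Analysis of the Gaussian Estimator

**Theorem 1.** *With probability at least $1-\delta$, the estimator (3.1) satisfies*

$$\max_{s,t}\ \big(\mathbb E_n(\hat\Theta_{st}-\Theta_{st})^2\big)^{1/2}\le4L\varepsilon_1 .$$

*Proof.* The sub-Gaussian bound (2.3) implies $\mathbb Ee^{mW_{st}^2/(4L)}\le\sqrt2$. Therefore

$$\mathbb P(\mathbb E_nW_{st}^2>\varepsilon_1^2)\le2^{n/2}e^{-nm\varepsilon_1^2/(4L)}\le\delta/p^2.$$

Suppose that none of these events occurs. Then $b^{(i)}=\Theta^{(i)}e_s$ is feasible, with objective value at most $2L$. The minimizer $b$ thus also has objective value at most $2L$. In each observation, $I=\Theta Q-W$ gives

$$b_t-\Theta_{ts}=\sum_u\Theta_{tu}(Qb-e_s)_u-\sum_uW_{tu}b_u.$$

By the triangle inequality, each sum has root mean square at most $2L\varepsilon_1$. ∎

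The theorem estimates the slope of every unknown kernel at the observed points. It does not require monotonicity.

**Corollary 1 (One observation).** *Suppose that Assumption 2 holds, $n=1$ and $m\ge CL^3\alpha^{-2}\ln(p/\delta)$. With probability at least $1-2\delta$, the pairs $s\ne t$ with $|\hat\Theta_{st}|>4L\varepsilon_1$ are exactly the edges.*

*Proof.* By Lemma 1, with probability at least $1-\delta$ every edge has $|\Theta_{st}|\ge\alpha>8L\varepsilon_1$. Non-edges have $\Theta_{st}=0$. Apply Theorem 1. ∎

### 4.2 Analysis of the Kernel Estimator

We first check that the truth is feasible.

**Lemma 2.** *For a sufficiently large absolute constant $C_0$, with probability at least $1-\delta$ the true slopes satisfy (3.2) at every node.*

The main step is an algebraic identity. It isolates the error on one edge by combining the equations at its two endpoints, and it takes the place of a restricted eigenvalue condition.

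**Lemma 3.** *For any candidate $h$ at node $s$, put $\Delta_u=(h_u-g'_{su})(Q_{su})$ and $\kappa=1-1/m$. For every $t\ne s$,*

$$\kappa(1-Q_{st}^2)\Delta_t=\kappa\big(W_{st}-W_{st}(h)\big)-\sum_{w\ne s,t}g'_{tw}(Q_{tw})\big(Z_{stw}-Z_{stw}(h)\big)-\sum_{u\ne s,t}\Delta_uZ_{tsu}.$$

We can now prove the main result.

**Theorem 2.** *Let $m\ge2$ and $n\ge1$. With probability at least $1-\delta$,*

$$\max_{s\ne t}\Big|\hat T_{st}-\mathbb E_n\big[(1-Q_{st}^2)g'_{st}(Q_{st})\big]\Big|\le20L\varepsilon_2.\tag{4.1}$$

*If also Assumption 2 holds and*

$$nm\ge CL^5\alpha^{-2}\ln(p/\delta),$$

*then $\hat E=E$ with probability at least $1-2\delta$.*

*Proof.* Work on the event of Lemma 2. Any Lipschitz function can be written as

$$\psi(q)=\psi(-1)+\int_{-1}^1\psi'(\tau)\mathbf 1\{q\ge\tau\}\,d\tau.$$

The last constraint in (3.2) therefore implies

$$|\mathbb E_n[\psi(Q_{tw})Z_{stw}(h)]|\le2\|\psi\|_*\varepsilon_2$$

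simultaneously for all $\psi$. This holds at every node, for both the estimated and the true slopes.

Average the identity of Lemma 3 over the observations. The three terms on its right side are at most $2\varepsilon_2$, $4L\varepsilon_2$ and $4L\varepsilon_2$ in absolute value. For the second we used $\sum_w\|g'_{tw}\|_*\le L$, and for the third $\sum_u\|h_u-g'_{su}\|_*\le2L$. Since $\kappa\ge1/2$, this proves (4.1).

The quantity estimated in (4.1) is zero for a non-edge. For an edge, Lemma 1 and monotonicity show that its absolute value is at least $e^{-11}\alpha/(2L)$. The condition on $nm$ makes this larger than $40L\varepsilon_2$. It also makes the failure probability in Lemma 1 at most $\delta$. ∎

**Remark 2.** Suppose $g_{st}=\theta_{st}\phi$, where $\phi$ is known and $\phi'\ge1$. Dividing $\hat T_{st}$ by $\mathbb E_n[(1-Q_{st}^2)\phi'(Q_{st})]$ estimates every $\theta_{st}$ within $O(L^{5/2}\sqrt{\ln p/(nm)})$, once $nm\ge C\ln p$. For fixed $L$, thresholding then gives Euclidean error $O(\sqrt{|E|\ln p/(nm)})$. This is the rate of Yuan, Li and Zhang with $nm$ in place of $n$, and without their Hessian assumption.

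### 4.3 Minimax Optimality

Let $n^*$ be the least sample size at which some estimator recovers $E$ with probability at least $2/3$ for all models satisfying Assumptions 1 and 2.

**Theorem 3.** *For all $m\ge2$, $p\ge7$, $L\ge2$ and $0<\alpha\le1$,*

$$\Big\lceil\frac{\ln p}{4m\alpha^2}\Big\rceil\le n^*\le\Big\lceil\frac{CL^5\ln p}{m\alpha^2}\Big\rceil.$$

*The upper bound is attained in polynomial time. The lower bound holds even for the known linear kernel.*

*Proof.* The upper bound is Theorem 2. For the lower bound, consider the $\binom p2$ models with a single edge $(s,t)$ and $g_{st}(q)=\alpha q$. The identity $\mathbb EW_{st}=0$ gives $\mathbb EQ_{st}=\alpha\mathbb E(1-Q_{st}^2)\le\alpha$. Jensen's inequality gives $A(g)\ge0$. Hence each model has Kullback–Leibler divergence at most $m\alpha^2$ from $\sigma$.

By Fano's inequality, the average success probability is at most $(nm\alpha^2+\ln2)/\ln\binom p2$. This is at most $1/2$ when $nm\alpha^2\le\frac14\ln p$. ∎

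## 5 Analysis of the Log-Determinant Relaxation

### 5.1 The Log-Partition Function

Define

$$F(g)=\max\Big\{H(\Sigma)+\tfrac12\ln\det\Sigma:\ \Sigma\succ0,\ \Sigma_{ss}=1\text{ for all }s\Big\}.$$

For the linear kernel $g_{st}(q)=\theta_{st}q$, we write $A(\theta)$ and $F(\theta)$, and regard $\theta$ as a symmetric matrix with zero diagonal. In this case the maximizer $\Sigma$ is unique. By stationarity, $\Omega=\Sigma^{-1}$ satisfies

$$\Omega_{st}=-\theta_{st}\ \ (s\neq t),\qquad\Omega_{ss}=1+\sum_t\theta_{st}\Sigma_{st}\le L,\qquad\Omega\preceq2LI.\tag{5.1}$$

**Lemma 4.** *(a) For all kernels, $A(g)\ge mF(g)-CLp$. (b) For the linear kernel, $A(\theta)\le mF(\theta)+CLp$.*

**Theorem 4.** *Every model (2.1) satisfies*

$$-CLp\le A(g)-mF(g)\le CLp+|E|\ln(2m).$$

*Proof.* Only the upper bound remains. Cover $[-1,1]^E$ by $(2m)^{|E|}$ cubes of side $1/m$. Fix a cube with center $q$, and any $\theta$ with $|\theta_{st}|\le\|g'_{st}\|_\infty$. When the edge entries of $Q$ lie in this cube,

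$$mH(Q)\le m\big[H(q)+\theta\cdot(Q-q)\big]+Lp,$$

where the dot product is over edges. By Lemma 4(b), the cube contributes at most

$$\exp\{m[H(q)-\theta\cdot q+F(\theta)]+CLp\}$$

to $e^{A(g)}$. By the minimax theorem, the minimum of the bracket over $\theta$ equals

$$\sup_\Sigma\Big\{H(q)-\sum_{(s,t)\in E}\|g'_{st}\|_\infty|\Sigma_{st}-q_{st}|+\tfrac12\ln\det\Sigma\Big\}\le F(g).$$

Summing over the cubes completes the proof. ∎

### 5.2 The Averaged Kernel Matrix

As $n\to\infty$ and the penalty vanishes, the relaxed estimator of Yuan, Li and Zhang converges to a multiple of $\Phi^{-1}$, where $\Phi_{st}=\mathbb E\phi(Q_{st})$. We therefore ask whether $\Phi^{-1}$ reflects the graph.

**Remark 3.** For nonlinear kernels, it can have a persistent spurious entry on the path $1-2-3$. Take the heat kernel $\phi(q)=e^{q-1}$ and weights $1/2$. As $m\to\infty$, both $Q_{12}$ and $Q_{23}$ concentrate at the maximizer $q_*<1$ of the strictly concave function $e^{q-1}+\ln(1-q^2)$. The components of $X_1$ and $X_3$ orthogonal to $X_2$ have independent uniform directions, so $Q_{13}\to q_*^2$. Hence

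$$\Phi_{13}-\Phi_{12}\Phi_{23}\to e^{q_*^2-1}-e^{2q_*-2}>0,$$

and $(\Phi^{-1})_{13}$ stays away from zero.

We now take the linear kernel, so that $\Phi=\mathbb EQ$. Only the diagonal of $\Theta$ is then random. The next lemma shows that it concentrates on average over the nodes.

**Lemma 5.** *For the linear kernel, $\sum_s\mathbb E(\Theta_{ss}-\Omega_{ss})^2\le CL^2p/m$.*

Individual nodes can behave differently, because $O(m)$ variables suffice to create two coexisting phases.

**Lemma 6.** *There are absolute constants $L_0,K_0,m_0,c_0>0$ with the following property. For every $m\ge m_0$, some linear model satisfying Assumption 1 with $L=L_0$ has at most $K_0m$ nodes, and has two non-adjacent nodes $s,t$ with $|(\Phi^{-1})_{st}|\ge c_0$.*

**Theorem 5.** *Consider the linear kernel.*

*(a) For every graph and all weights satisfying Assumption 1, $\Phi\succeq I/(2L)$ and*

$$\sum_{s\ne t}\big((\Phi^{-1})_{st}+\theta_{st}\big)^2\le CL^3\,\frac pm.$$

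*(b) For all $m\ge m_0$ and $p\ge K_0m$, some model with $L=L_0$ has at least $cp/m$ non-adjacent pairs with $|(\Phi^{-1})_{st}|\ge c_0$.*

*Proof.* (a) By (2.2), $\mathbb E[RX^\top]=\mathbb E[\Theta Q]=I$. Also $RR^\top=(I+W)\Theta$. Thus $\mathbb E(RR^\top)_{ss}=\mathbb E\Theta_{ss}\le L$, and for $s\ne t$,

$$\mathbb E(RR^\top)_{st}=-\theta_{st}+\mathbb E[W_{st}\Theta_{tt}]=-\theta_{st}\Big(1-\tfrac1m\mathbb E(1-Q_{st}^2)\Big).$$

It follows that $\mathbb E[RR^\top]\preceq2LI$. For a unit vector $v$, Cauchy–Schwarz gives

$$1=\big(\mathbb E\langle R^\top v,X^\top v\rangle\big)^2\le2L\,v^\top\Phi v,$$

which proves the first claim.

Put $\xi_s=\Theta_{ss}-\Omega_{ss}$. The identity $\mathbb E[\Theta Q]=I$ gives $\Phi^{-1}-\Omega=\mathbb E[\mathrm{diag}(\xi)Q]\,\Phi^{-1}$. For every unit vector $v$,

$$\big((\Phi^{-1}-\Omega)v\big)_s^2=\big(\mathbb E[\xi_s\langle X_s,X^\top\Phi^{-1}v\rangle]\big)^2\le\mathbb E\xi_s^2\cdot v^\top\Phi^{-1}v\le2L\,\mathbb E\xi_s^2.$$

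So row $s$ of $\Phi^{-1}-\Omega$ has squared norm at most $2L\,\mathbb E\xi_s^2$. By Lemma 5, $\|\Phi^{-1}-\Omega\|_F^2\le CL^3p/m$.

(b) Take $\lfloor p/(K_0m)\rfloor$ disjoint copies of the model in Lemma 6, and add isolated nodes. The components are independent and have mean zero, so $\Phi$ is block diagonal. ∎

**Remark 4.** In the model of Lemma 6, Theorem 1 estimates every weight within $O(\sqrt{\ln m/m})$ from one observation. Inverting the average of infinitely many observations makes an error of constant size. This model has bounded width, but its degree grows with $m$.

## 6 Conclusion

For smooth monotone rotation-invariant interactions of fixed width, not knowing the kernel costs only a constant factor in sample size. The optimal sample size is of order $\lceil\ln p/(m\alpha^2)\rceil$, and it is attained by linear programming. The Gaussian approximation is accurate for each observation, with a precision matrix that depends on that observation. Averaging can destroy this structure.

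We have not shown that the powers of $L$ are optimal. Kernels without rotation invariance are also not covered.

## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

Condition on $X_{\setminus s}$. Write $X_s=\cos r\,X_t+\sin r\,\omega$, where $\omega\perp X_t$ is a unit vector and $r\in\mathbb R/2\pi\mathbb Z$, choosing one of the two representations at random. Given $\omega$, the angle has density

$$f(r)\propto e^{mU(r)}|\sin r|^{m-1},\qquad |U''|\le L.$$

Put $\rho=L^{-1/2}$, so that $\sin^2\rho\ge0.7/L$. We have $\sin(r+\rho)\sin(r-\rho)=\sin^2r-\sin^2\rho$. If $0<\sin^2r<e^{-11}/L$, the arithmetic–geometric mean inequality gives

$$\frac{f(r+\rho)+f(r-\rho)}{2f(r)}\ge e^{-m/2}\Big(\frac{\sin^2\rho}{\sin^2r}-1\Big)^{(m-1)/2}\ge e^{-m/2+5(m-1)}\ge e^{2m}.$$

Multiplying by $f(r)$ and integrating over these $r$ shows that $\mathbb P(1-Q_{st}^2<e^{-11}/L)\le e^{-2m}$. The probability that this happens in at least half of the observations is at most $2^ne^{-nm}\le e^{-nm/2}$. Take a union bound over pairs. ∎

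### A.2 Proof of Lemma 2

Let $\mathbb E'$ denote expectation given $X_{\setminus s}$. For $y=X_u$ and $r\ne s$, we have $\partial_yQ_{sr}=Q_{ur|s}$. Thus (2.2) gives

$$\mathbb E'[Q_{tt|s}W_{sw}]=-\tfrac2m\mathbb E'[Q_{st}Q_{tw|s}],$$

$$\mathbb E'[Q_{tw|s}W_{st}]=-\tfrac1m\mathbb E'[Q_{tt|s}Q_{sw}+Q_{st}Q_{tw|s}].$$

Direct expansion shows that

$$Q_{tt|s}Q_{sw}-Q_{tw|s}Q_{st}=Q_{sw|t}.\tag{A.1}$$

Together these imply $\mathbb E'Z_{stw}=0$. Moreover $|Z_{stw}|\le|W_{sw}|+|W_{st}|+1/m$. By (2.3), $Z_{stw}$ is therefore conditionally centered and sub-Gaussian, with

$$\mathbb E'e^{\eta Z_{stw}}\le e^{CL\eta^2/m}.$$

Condition on $X_{\setminus s}^{(i)}$ for all $i$, and order the observations by decreasing $Q_{tw}^{(i)}$. This order is now deterministic. The sums in the last constraint of (3.2) are partial sums of independent centered sub-Gaussian variables. By Doob's maximal inequality, some threshold violates that constraint with probability at most $2e^{-cnm\varepsilon_2^2/L}$.

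The same bound holds for $\mathbb E_nW_{st}$. There are at most $p^3$ pairs and triples, so a union bound proves the lemma for large $C_0$. The norm constraint follows from Assumption 1. ∎

### A.3 Proof of Lemma 3

Let $D_{uw}=Q_{tt|s}Q_{uw|s}-Q_{tw|s}Q_{ut|s}$. This is the minor of $Q$ with rows $(s,t,u)$ and columns $(s,t,w)$. It is symmetric in $u,w$, is unchanged by exchanging $s$ and $t$, and vanishes when $u=t$.

By (A.1), with all sums over indices other than $s$ and $t$,

$$Z_{stw}-Z_{stw}(h)=\sum_u\Delta_uD_{uw},\qquad Z_{tsu}=\kappa Q_{tu|s}-\sum_wg'_{tw}(Q_{tw})D_{uw}.$$

Also

$$W_{st}-W_{st}(h)=(1-Q_{st}^2)\Delta_t+\sum_u\Delta_uQ_{tu|s}.$$

Substitute these three expressions into the right side of the lemma. The double sums cancel, as do the sums containing $Q_{tu|s}$. ∎

### A.4 Proof of Lemma 4

Let $\Sigma$ attain $F$. Let $Y$ be a $p\times M$ matrix with independent $N(0,\Sigma/M)$ columns.

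(a) Let $\nu$ be the law of the normalized rows $Y_s/|Y_s|$. When $\Sigma=I$ this law is $\sigma$, so data processing gives $\mathrm{KL}(\nu\|\sigma)\le-\frac M2\ln\det\Sigma$.

Fix $s\ne t$ and put $r=|Y_s||Y_t|$. Then $\mathbb Er^2\le1+2/M$ and

$$0\le1-\mathbb Er=\tfrac12\mathbb E(|Y_s|-|Y_t|)^2\le4/M.$$

Hence $\mathbb E(1-r)^2\le10/M$. Under $\nu$,

$$Q_{st}-\Sigma_{st}=\big(\langle Y_s,Y_t\rangle-\Sigma_{st}\big)+(1-r)Q_{st}.$$

The first term is centered, with variance at most $2/M$. So $\mathbb E_\nu(Q_{st}-\Sigma_{st})^2\le C/m$, and

$$|\mathbb E_\nu Q_{st}-\Sigma_{st}|\le|\mathbb E(1-r)(Q_{st}-\Sigma_{st})|+|\mathbb E(1-r)|\le C/m.$$

Taylor's formula now gives $\mathbb E_\nu H(Q)\ge H(\Sigma)-CLp/m$. By the Gibbs variational principle,

$$A(g)\ge m\mathbb E_\nu H-\mathrm{KL}(\nu\|\sigma)\ge mF(g)-CLp+\tfrac12\ln\det\Sigma.$$

Comparing $\Sigma$ with $I$ in the definition of $F$ shows that $\frac12\ln\det\Sigma\ge H(I)-H(\Sigma)\ge-Lp$. This proves (a).

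(b) Let $\rho_\Sigma$ be the density of $(|Y_s|^2)_s$ at $(1,\dots,1)$. On matrices with unit rows, (5.1) shows that the likelihood ratio of covariance $\Sigma/M$ to covariance $I/M$ equals $e^{M(H(Q)-F(\theta))}$. Consequently

$$\rho_\Sigma/\rho_I=e^{-MF(\theta)}\int e^{MH}\,d\sigma.$$

Stirling's formula gives $\rho_I\ge(c\sqrt m)^p$.

Since $\Sigma\succeq I/(2L)$, we can write $Y=Y'+Y''$, where $Y''$ is independent of $Y'$ and has independent $N(0,1/(2LM))$ entries. Given $Y'$, the variables $|Y_s|^2$ are independent. Each is the sum of $\chi_m^2/(2LM)$ and an independent variable, so its density is at most $CL\sqrt m$. Thus $\rho_\Sigma\le(CL\sqrt m)^p$, and

$$\ln\int e^{MH}d\sigma\le MF(\theta)+p\ln(CL).$$

Finally, $|H|\le Lp$ and $0\le F(\theta)\le Lp$. Replacing $M$ by $m$ therefore costs at most $2Lp$. ∎

### A.5 Proof of Lemma 5

Put $\xi_s=\Theta_{ss}-\Omega_{ss}$, so that $|\xi_s|\le2L$. For $a\in[-\frac12,\frac12]^p$, let $\theta^a_{st}=(1+a_s+a_t)\theta_{st}$. These weights satisfy Assumption 1 with $2L$, and

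$$\ln\mathbb Ee^{m\langle a,\xi\rangle}=A(\theta^a)-A(\theta)-m\sum_sa_s(\Omega_{ss}-1).\tag{A.2}$$

With $D=\mathrm{diag}(a)$, define

$$\Omega^a=(I+D)\Omega(I+D)+D(\theta+LI)D.$$

The second term is positive semidefinite, and the off-diagonal entries of $\Omega^a$ are $-\theta^a_{st}$. For any $\Sigma'\succ0$ we have $\ln\det(\Omega^a\Sigma')\le\mathrm{Tr}(\Omega^a\Sigma')-p$. Hence

$$F(\theta^a)\le\tfrac12\big(\mathrm{Tr}\,\Omega^a-p-\ln\det\Omega^a\big),$$

with equality at $a=0$. Furthermore,

$$\mathrm{Tr}\,\Omega^a=\sum_s\big[(1+a_s)^2\Omega_{ss}+La_s^2\big],\qquad\ln\det\Omega^a\ge\ln\det\Omega+2\sum_s(a_s-a_s^2).$$

Therefore $F(\theta^a)-F(\theta)\le\sum_sa_s(\Omega_{ss}-1)+2L|a|^2$. By Lemma 4 and (A.2),

$$\mathbb Ee^{m\langle a,\xi\rangle}\le e^{2Lm|a|^2+CLp}.$$

Multiply by $e^{-4Lm|a|^2}$ and integrate over the cube. The right side is at most $e^{CLp}(Lm)^{-p/2}$. On the left, complete the square. The center $\xi/(8L)$ lies in $[-\frac14,\frac14]^p$, so the left side is at least $c^p(Lm)^{-p/2}\,\mathbb Ee^{m|\xi|^2/(16L)}$.

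Thus $\mathbb Ee^{m|\xi|^2/(16L)}\le e^{CLp}$, and Jensen's inequality finishes the proof. ∎

### A.6 Proof of Lemma 6

**Step 1: The model.** Put $a=(1,-1,0,0)^\top$, $b=(0,0,1,-1)^\top$ and

$$\Lambda=\tfrac12I+\tfrac18(ab^\top+ba^\top).$$

The eigenvalues of $\Lambda$ lie in $[\frac14,\frac34]$.

There are $N$ blocks of four nodes. Block $j$ is a matrix $B_j$ with rows $x_j,x_j',y_j,y_j'$. Let $\bar x$ be the average of all $x_j,x_j'$, and define $\bar y$ similarly. There are four further nodes $z,z',w,w'$.

Introduce auxiliary vectors $u,v\in\mathbb R^M$, and let $U$ have rows $u,u,v,v$. Take the joint density proportional to

$$\exp\Big\{-\frac M2\Big(|u|^2+|v|^2+\sum_{j=1}^N\|\Lambda^{-1/2}(B_j-U)\|_F^2\Big)+mP\Big\},$$

where $P=\langle z+z',\bar x+\bar y\rangle+\langle w+w',\bar x-\bar y\rangle$.

Since $\Lambda^{-1}U=2U$, the conditional law of $u$ given the nodes is Gaussian, with mean $\frac{4N}{4N+1}\bar x$ and covariance $\frac{I}{M(4N+1)}$. The same holds for $v$ and $\bar y$. Hence

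$$\mathbb E|u-\bar x|^2+\mathbb E|v-\bar y|^2\le C/N.\tag{A.3}$$

Integrating out $u,v$ leaves, up to a constant, the log-density

$$\frac{8MN^2}{4N+1}\big(|\bar x|^2+|\bar y|^2\big)-\frac M2\sum_j\|\Lambda^{-1/2}B_j\|_F^2+mP.$$

This is a linear model of the form (2.1). Each node has $O(1)$ weights of size $O(1)$ and $O(N)$ weights of size $O(1/N)$. So Assumption 1 holds with an absolute constant $L_0$. The nodes $z,z'$ are not adjacent.

**Step 2: A local limit theorem.** Omit $P$ for the moment. Let $\pi$ be the law under which $u,v$ are independent $N(0,I/M)$ vectors. The marginal law of $(u,v)$ is proportional to $\rho(u,v)^N d\pi$. Here $\rho(u,v)$ is the density at $\mathbf 1$ of the four squared row norms of $U+\Xi$, where $\Xi$ has independent $N(0,\Lambda/M)$ columns.

With $S=UU^\top$, these squared norms have mean $\mu=\mathrm{diag}(S+\Lambda)$ and covariance $\Gamma/M$, where

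$$\Gamma=2\Lambda\circ\Lambda+4\Lambda\circ S\succeq cI.$$

After centering and multiplying by $\sqrt M$, their characteristic function at $t\in\mathbb R^4$ is

$$\det(K)^{-M/2}\exp\big\{i\sqrt M\,\mathrm{Tr}(SDK^{-1})-i\sqrt M\langle t,\mu\rangle\big\},$$

where $D=\mathrm{diag}(t)$ and $K=I-2i\Lambda D/\sqrt M$. It tends to $e^{-t^\top\Gamma t/2}$, uniformly for bounded $S$. Diagonalizing $\Lambda^{1/2}D\Lambda^{1/2}$ bounds its modulus by

$$\big(1+|t|^2/(4M)\big)^{-M/4}\le(1+|t|^2/48)^{-3}\qquad(M\ge12).$$

This bound is integrable. Fourier inversion therefore gives, uniformly for bounded $u,v$,

$$M^{-2}\rho(u,v)=\varphi_\Gamma\big(\sqrt M(\mathbf 1-\mu)\big)+o(1),\tag{A.4}$$

where $\varphi_\Gamma$ is the $N(0,\Gamma)$ density.

If $r=\max(|u|,|v|)\ge1$, integrating the Gaussian density over the four spheres gives $\rho\le C^Me^{-M(r-1)^2/2}$. Thus $\rho\le1$ once $r$ exceeds an absolute constant.

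**Step 3: Two phases.** The main term in (A.4) is negligible unless $|u|^2$ and $|v|^2$ are close to $\frac12$. When both equal $\frac12$, the eigenvalues of $\Gamma$ are $\frac32\pm\frac1{16}$ and $\frac32\pm\langle u,v\rangle$. So $\varphi_\Gamma(0)$ is proportional to $(\frac94-\langle u,v\rangle^2)^{-1/2}$, which increases strictly with $|\langle u,v\rangle|$.

Let $\mathcal G$ be the set on which $|u|^2$ and $|v|^2$ are within $1/M$ of $\frac12$, and $\frac13\le\langle u,v\rangle\le\frac25$. The Wishart density gives $\pi(\mathcal G)\ge e^{-CM}$. By Step 2, there is an absolute $\eta>0$ such that, for large $M$,

$$\sup_{|\langle u,v\rangle|\le1/4}\rho\le e^{-\eta}\inf_{\mathcal G}\rho,\qquad\sup\rho\le2\inf_{\mathcal G}\rho.$$

Restoring $P$ changes probabilities by a factor of at most $e^{16m}$, since $|P|\le8$. Using a Gaussian small-ball bound for $\pi$, we obtain in the full model

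$$\mathbb P\big(|\langle u,v\rangle|\le\tfrac14\big)\le e^{CM-\eta N},\qquad\mathbb P\big(\min_\pm|u\pm v|\le2\epsilon\big)\le e^{CM}2^N(C\epsilon)^M.$$

Choose $N$ to be a large constant multiple of $M$, and then choose a small constant $\epsilon$, so that both bounds are at most $e^{-M}$. By (A.3), for large $m$ the event

$$|\langle\bar x,\bar y\rangle|\ge\tfrac15,\qquad r_\pm:=|\bar x\pm\bar y|\ge\epsilon\tag{A.5}$$

has probability at least $\frac12$. The number of nodes is $4N+4=O(m)$.

**Step 4: The spurious entry.** The matrix $\Phi$ is the Gram matrix of the nodes under the inner product $\mathbb E\langle\cdot,\cdot\rangle$. It is nonsingular by Theorem 5(a), whose proof does not use the present lemma. The model has the following symmetries:

1. Permute the blocks.
2. In one block, replace $(x,x',y,y')$ by $(x',x,y',y)$.
3. In all blocks, replace $(x,x',y,y')$ by $(y,y',x,x')$, and negate $w,w'$.
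4. In all blocks, replace $(y,y')$ by $(-y',-y)$, and exchange $(z,z')$ with $(w,w')$.

Project $z$ onto the span of the nodes other than $z,z'$. By the first three symmetries, all block nodes receive the same coefficient, and $w,w'$ receive zero. The projection is therefore $\beta h$ for a scalar $\beta$, where $h=\bar x+\bar y$.

Given the other nodes, $z$ and $z'$ are independent and identically distributed. Call their conditional mean $\bar z$. Their residuals $z-\beta h$ and $z'-\beta h$ have a common squared norm $\nu\le1$ and inner product

$$\tau=\mathbb E|\bar z-\beta h|^2.$$

The Schur complement formula gives $|(\Phi^{-1})_{zz'}|=\tau/(\nu^2-\tau^2)\ge\tau$. It remains to bound $\tau$ from below.

Put $k(\ell)=2/(1+\sqrt{1+4\ell})$, $r=|h|$ and $\zeta=\langle z,h/r\rangle$. By (2.3), the variable

$$\langle h/r,R_z\rangle=\zeta-r(1-\zeta^2)=\big(\zeta-rk(r^2)\big)\big(r\zeta+1/k(r^2)\big)$$

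has conditional second moment at most $L_0/m$. The last factor is at least $\frac12$, and $\bar z$ is parallel to $h$. Hence

$$|\bar z-k(|h|^2)h|\le2\sqrt{L_0/m}.\tag{A.6}$$

The fourth symmetry exchanges $r_+$ and $r_-$, so

$$\mathbb E|k(|h|^2)h-\beta h|^2=\tfrac12\,\mathbb E\sum_\pm\big(k(r_\pm^2)-\beta\big)^2r_\pm^2.$$

On the event (A.5), $|r_+^2-r_-^2|\ge\frac45$. Since $|k'|\ge c$ on $[0,4]$, on this event the sum is at least

$$\tfrac12\epsilon^2\big(k(r_+^2)-k(r_-^2)\big)^2\ge c\epsilon^2.$$

Together with (A.6), this bounds $\tau$ below by an absolute constant for all large $m$. ∎
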